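# On the Exact Order of the Excess Risk for the Repetition of a Finite Decision Problem with Degenerate Estimates

Claude

*Autonomous unpublished manuscript*

A decision problem with finite parameter, decision and sample spaces is repeated. Each decision is Bayes against the sum of unbiased, square integrable estimates of the past parameter values, whose covariance matrices may have any rank. The largest excess risk in $n$ steps is shown to be of order $n^\gamma$ for an explicit dyadic rational $\gamma\in[\frac12,1]$, apart from a possible logarithmic factor when $\gamma=\frac12$. All these exponents occur, and so does the logarithm. The average excess loss tends to zero uniformly almost surely if and only if $\gamma<1$.

## INTRODUCTION

Nature fixes an arbitrary sequence of parameter values in advance. After each step the statistician receives an unbiased estimate of the value just used. His next decision is Bayes against the sum of the estimates received so far; in current terminology, he follows the leader on noisy data. His excess loss $R_n$ is his total loss in $n$ steps minus the total risk of the best fixed decision function.

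The problem goes back to Hannan [4] and Samuel [9]. Van Ryzin [12] and Jílovec [6] showed that the errors of the estimates can replace Hannan's artificial randomization. Condition (v) of [6] requires every covariance matrix to have full rank, or full rank within the hyperplane of vectors with coordinate sum zero. Under it, $\mathsf ER_n=O(\sqrt n)$, and $b_nR_n\to0$ uniformly almost surely for every monotone square summable $\{b_n\}$. An example in [6] shows that exact estimates can give a linear excess.

Later work treats particular artificial errors. Devroye, Lugosi and Neu [2] obtain the order $\sqrt n$ for independent random walks. Li and Tewari [8] prove consistency for Bernoulli sampling of the past, where the covariance matrices have rank one.

We ask what lies between condition (v) and Jílovec's example. As far as we know, neither an intermediate rate nor a criterion of consistency has been given for this process. We exclude the trivial problems in which one decision function is best for all parameter values, and prove the following.

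1. If the estimates have a finite moment of some order greater than two, the possible orders of the largest excess risk are exactly
$$\sqrt n,\qquad \sqrt n\log n,\qquad n^\gamma\quad(\gamma\text{ a dyadic rational},\ \tfrac12<\gamma\le1).$$
The order is determined by the risk vectors and the ranges of the covariance matrices. Second moments suffice, except for deciding between the first two orders (Theorems 1 and 3).
2. $R_n/n\to0$ uniformly almost surely if and only if $\gamma<1$. In the *regular* problems defined below, the exponent is one of $\frac12,\frac34,\frac78,\dots,1$. If such a problem has $\frac12<\gamma<1$, the exact replacement for square summability is $\sum b_nn^{\gamma-1}<\infty$ (Theorem 2).

The dyadic exponents arise as follows. Nature wants to keep the sum of the estimates on the boundary between two decisions. The parameter values that she uses $n$ times produce errors of size $\sqrt n$. She may neutralize these with other values, used $\sqrt n$ times, which produce errors of size $n^{1/4}$, and so on. Each scale contributes one binary digit of $\gamma$.

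Repeated square roots appear similarly in Sturm's error bounds for semidefinite systems [11]. The classification of partial monitoring games [1] is comparable in form, but it concerns the minimax excess and has four classes. Our results concern the process just described, to which the statistician adds no noise of his own.

## PREREQUISITES

Let $A$, $D$, $X$ be the finite parameter, decision and sample spaces, $\nu_\alpha$ ($\alpha\in A$) the distributions on $X$, and $w$ the loss function. As in [6], dominated decisions may first be removed from $D$.

In $\mathbb R^A$ we write $\xi\eta$ for the inner product, $e_\alpha$ for the unit vectors and $\lfloor\xi\rfloor$ for the coordinatewise integer part. For $\xi\ge0$, $|\xi|$ is the sum of the coordinates. The letters $c,C,K$ denote positive constants that do not depend on $n$ or on the parameter sequence. In lower bounds $n$ is large.

Let $W\subset\mathbb R^A$ be the finite set of risk vectors of the decision functions $X\to D$, and put
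$$\varrho(\xi)=\min_{w'\in W}w'\xi .$$
We assume that $\varrho$ is not linear on $\mathbb R_+^A$. For each $\xi$ let $\beta(\cdot,\xi)$ be a decision function, Borel in $\xi$, whose risk vector $\hat w(\xi)$ attains this minimum. Ties may be broken in any way. The optimal procedures of [6] are included.

Given $a=(a_1,a_2,\dots)$, the estimates $h_i$ are independent. The law of $h_i$ depends only on $a_i$ and has mean $e_{a_i}$ and finite second moments. The observation $g_i$ has law $\nu_{a_i}$ and is independent of the earlier observations and estimates. These are conditions (i)–(iv) of Theorem 3 in [6]. Put $H_n=h_1+\dots+h_n$ and
$$R_n(a)=\sum_{i=1}^n w\big(a_i,\beta(g_i,H_{i-1})\big)-\varrho\Big(\sum_{i=1}^ne_{a_i}\Big),\qquad \mathcal R_n=\max_a\mathsf ER_n(a).$$
We say that $b_nR_n\to0$ *uniformly a.s.* if $\sup_aP\{\sup_{n\ge n_0}|b_nR_n(a)|\ge\varepsilon\}\to0$ as $n_0\to\infty$, for every $\varepsilon>0$. The sequence $\{b_n\}$ is always positive and nonincreasing.

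For a vector $N$ of nonnegative integers (a *count vector*), $H(N)$ denotes a sum of independent estimates, $N_\alpha$ of which belong to the value $\alpha$.

As is usual in the analysis of following the leader (see [5]), put
$$\lambda_i=\hat w(H_{i-1})H_i-\varrho(H_i)\ge0,\qquad \Lambda_n=\lambda_1+\dots+\lambda_n .$$
Then $\sum_{i\le n}\hat w(H_{i-1})h_i=\Lambda_n+\varrho(H_n)$. Hence $R_n-\Lambda_n$ is the sum of two martingales with increments of bounded variance and of the term $\varrho(H_n)-\varrho(\mathsf EH_n)$. Since $\varrho$ is Lipschitz,
$$|\mathsf ER_n-\mathsf E\Lambda_n|\le C\sqrt n, \tag{1}$$
and the Hájek–Rényi inequality gives
$$b_n(R_n-\Lambda_n)\to0\ \text{ uniformly a.s. if }\sum b_n^2<\infty. \tag{2}$$

To an edge $[w',w'']$ of the polytope $\operatorname{conv}W$ we attach the *wall*
$$F=\{\xi:w'\xi=w''\xi=\varrho(\xi)\}$$
and its normal $v=w'-w''$. A wall is a polyhedral cone of full dimension in $v^\perp$. The problem is *regular* if every wall contains a vector with all coordinates positive. This holds, for instance, if all decision functions are Bayes against some prior of full support.

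**Lemma 1.** *For all $\xi,h$, the number $\hat w(\xi)(\xi+h)-\varrho(\xi+h)$ is at most the sum of $|vh|$ over the walls that meet the segment $[\xi,\xi+h]$.*

*Proof.* The function $t\mapsto\hat w(\xi)(\xi+th)-\varrho(\xi+th)$ is convex, piecewise linear and zero at $0$. So its value at $1$ is at most its last slope on $[0,1]$, which is the sum of the initial slope and the jumps of the slope.

Each of these terms is at most the oscillation of $w'\mapsto w'h$ on the face of $\operatorname{conv}W$ that is optimal at $\xi+th$. This is at most the sum of $|vh|$ over the edges of that face. Their walls contain $\xi+th$, and a wall with $vh\ne0$ does so for only one $t$. ∎

We now define the exponent. Let $V_\alpha$ be the range of the covariance matrix of the estimate of $\alpha$, and let $V_B=\sum_{\alpha\in B}V_\alpha$. Fix a wall $F$. For $B\subset B'\subset A$ (inclusions need not be strict), put
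$$m(B,B')=\min\big\{\dim V_B-\dim\big(F\cap(p+V_B)\big):\ p\ge0,\ \operatorname{supp}p=B'\big\},$$
where an empty intersection gives $+\infty$. Since $F\subset v^\perp$,
$$m(B,B')\ge1\quad\text{unless }V_B\perp v. \tag{3}$$

A *chain* consists of a wall and sets $\emptyset=B_0\subset B_1\subset\dots\subset B_k\subset A$, $k\ge1$, such that $v_\alpha\neq0$ for some $\alpha\in B_1$. We write $m_j=m(B_{j-1},B_j)$, call $\sum_{j\le k}2^{-j}(1-m_j)$ the *value* of the chain, and define
$$\gamma=\sup_{\text{chains}}\ \sum_{j=1}^k2^{-j}(1-m_j). \tag{4}$$

A chain is *closed* if $m(B_k,B_k)=0$. A closed chain is *interlaced* if $\sum_{j\le k}2^{-j}m_j=\frac12$ and there are sets $B'_0=\emptyset,B'_1,\dots,B'_k=B_k$ with
$$B_{j-1}\subset B'_j\subset B_j,\qquad m(B'_{j-1},B'_j)=0\qquad(1\le j\le k).$$

**Lemma 2.** *The number $\gamma$ is a dyadic rational in $[\frac12,1]$. Either it is the value of a chain, or it equals $1-\sum_{j\le k}2^{-j}m_j$ for a closed chain.*

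*Proof.* The vector $\hat w(1,\dots,1)$ fails to be optimal at some positive vector. By Lemma 1, some wall therefore contains a positive vector, and the chain with $k=1$, $B_1=A$ has value $\frac12$.

Fix a wall. Let $\Gamma(B)\in[0,1]$ be the supremum of the sum in (4) over all increasing sequences starting at $B_0=B$, with $k=0$ allowed. If $m(B,B)=0$, then $\Gamma(B)=1$. Otherwise a first step from $B$ to $B$ yields at most $\Gamma(B)/2$, so
$$\Gamma(B)=\max\big\{0,\ \tfrac12\big(1-m(B,B')+\Gamma(B')\big):B'\supsetneq B\big\}.$$
Also, $\gamma$ is the maximum of $\frac12(1-m(\emptyset,B_1)+\Gamma(B_1))$ over the walls and the permitted $B_1$. Downward induction on $B$ proves the lemma. ∎

## SOME AUXILIARY RESULTS

The first lemma is of a standard kind. Its proof uses the method of Stone [10].

**Lemma 3.** (a) *For every $K$ there are $L$ and $c$ with the following property. If $t$ is large, $N$ has support $B$, and $K^{-1}\le N_\alpha/t^2\le K$ on $B$, then*
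$$P\{\|H(N)-N-z\|\le L\}\ge ct^{-\dim V_B}\qquad(z\in V_B,\ \|z\|\le Kt).$$

(b) *Let $Z$ be the centred sum of $n\ge1$ estimates of $\alpha$, with finite moments of order $s\ge2$. Put $f(y)=\sup_{\|z-y\|\le\sqrt n}P\{\|Z-z\|\le1\}$ for $y,z\in V_\alpha$. Then*
$$\int_{V_\alpha}(1+\|y\|/\sqrt n)^sf(y)\,dy\le C .$$

*Proof.* (a) On a small ball about the origin of $V_B$, the characteristic function of $H(N)-N$ has modulus at most $\exp(-ct^2\|u\|^2)$. Choose a Schwartz function $0\le\psi\le1$, positive on the unit ball, whose Fourier transform is supported in that small ball.

The function $\phi(z)=(1-\|z\|^2/L^2)\psi(z)$ has its transform supported there too. It is at most the indicator of $\{\|z\|\le L\}$, and $\int\phi>0$ for large $L$. Fourier inversion and dominated convergence give
$$t^{\dim V_B}\,\mathsf E\phi(H(N)-N-z)-\varphi_N(z/t)\int\phi\to0$$
uniformly in $z$ and $N$. Here $\varphi_N$ is the normal density with the covariance of $H(N)/t$. These covariances lie in a compact set of nonsingular forms on $V_B$, and (a) follows.

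(b) Let $d=\dim V_\alpha$. Inversion applied to $\psi$ gives $P\{\|Z-z\|\le1\}\le C(1+n)^{-d/2}$. If the summands are bounded, split $Z$ into halves, one of which must have norm at least $(\|z\|-1)/2$. Hoeffding's inequality for that half, and the last bound for the other, give the additional factor $\exp(-c\|z\|^2/(1+n))$.

In general, choose $K$ so that a summand has norm at most $K$ with probability at least $\frac12$, and has covariance of rank $d$ given this event. Condition on the positions and values of the larger summands. Let $n'$ be the number of the others and $Y$ the conditional mean of $Z$. The bounded case gives
$$f(y)\le C\,\mathsf E\big[(1+n')^{-d/2}e^{-c\|y-Y\|^2/n}\big].$$
So the integral is at most $C\,\mathsf E[(n/(1+n'))^{d/2}(1+\|Y\|/\sqrt n)^s]$.

The part with $n'\ge n/4$ is bounded, since $\mathsf E\|Y\|^s\le\mathsf E\|Z\|^s\le Cn^{s/2}$. The rest is bounded because $P\{n'<n/4\}\le e^{-cn}$ and $\mathsf E(\|Y\|^s\mid n')\le Cn^s$. ∎

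The next lemma is the main step.

**Lemma 4.** *Let the estimates have finite moments of order $s\ge2$. For a wall $F$ and a count vector $N$, put $B(t)=\{\alpha:N_\alpha>t\}$ and $m(t)=m(B(t^2),B(t))$. Then, for $L\ge1$,*
$$P\{\operatorname{dist}(H(N),F)\le L\}\le CL^s\exp\Big(-\int_1^\infty\min\{s,m(t)\}\frac{dt}t\Big).$$

*Proof.* Sums and products run over the support of $N$. Put $\sigma_\alpha=\sqrt{N_\alpha}$ and write $H(N)=N+\sum Z_\alpha$. Let the $U_\alpha$ be independent and uniform on the unit balls of the $V_\alpha$.

The law of $Z_\alpha+U_\alpha$ is at most a constant times the mixture of the laws of $y+\sigma_\alpha U_\alpha$ with the weight $f(y)\,dy$ of Lemma 3(b). After increasing $L$ by a constant, it therefore suffices to fix $y_\alpha\in V_\alpha$, put $\kappa_\alpha=1+\|y_\alpha\|/\sigma_\alpha$, and prove
$$q:=P\Big\{\operatorname{dist}\Big(N+\sum(y_\alpha+\sigma_\alpha U_\alpha),F\Big)\le L\Big\}\le C\Big(L\prod\kappa_\alpha\Big)^s\exp\Big(-\int_1^\infty\min\{s,m(t)\}\frac{dt}t\Big). \tag{5}$$

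*Step 1: a volume bound.* Write $F=\{\xi:\ell\xi\ge0\text{ for }\ell\in\mathcal L\}$, with $\mathcal L$ a finite set of unit vectors. Let $\mathcal C$ be the set of points $\xi=N+\sum z_\alpha$ with $z_\alpha\in V_\alpha$, $\|z_\alpha-y_\alpha\|\le\sigma_\alpha$, and $\ell\xi\ge-L$ for all $\ell$. It is compact and convex, and we may suppose it nonempty.

Choose a maximizer of each $\ell$ on $\mathcal C$, and let $\xi^0=N+\sum z_\alpha^0$ be their average. Put $\tau_\ell=\ell\xi^0+2L\ge L$. Since $\ell\xi+L\ge0$ on $\mathcal C$, we have $|\ell\xi|\le C\tau_\ell$ there.

Consider the two decreasing families of subspaces
$$G(t)=V_{B(t^2)},\qquad T(t)=\{\xi:\ell\xi=0\text{ whenever }\tau_\ell\le t\},$$
and put $\mu(t)=\dim G(t)-\dim(G(t)\cap T(t))$.

Two flags have a common adapted basis $\{u_i\}$. Only finitely many pairs of flags can occur, so the basis can be taken from a fixed finite list. Define $\vartheta_i$ and $\omega_i\ge1$ by requiring that $u_i\in G(t)$ exactly for $t<\vartheta_i$, and $u_i\in T(t)$ exactly for $t<\omega_i$. Then $\mu(t)$ counts the indices with $\omega_i\le t<\vartheta_i$. Let $I=\{i:\omega_i<\vartheta_i\}$.

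For $i\in I$, the coordinate functional $u_i^*$ vanishes on $T(\omega_i)$. So it is a combination, with bounded coefficients, of the $\ell$ with $\tau_\ell\le\omega_i$. Thus $|u_i^*\xi|\le C\omega_i$ on $\mathcal C$.

Also, $u_i$ is a sum of bounded vectors $u_{i\alpha}\in V_\alpha$ over the $\alpha$ with $\sigma_\alpha\ge\vartheta_i$. Hence the linear map
$$(U_\alpha)_\alpha\mapsto\Big(\vartheta_i^{-1}u_i^*\sum\sigma_\alpha U_\alpha\Big)_{i\in I}$$
has a right inverse of bounded norm, which sends the $i$-th unit vector to $(\vartheta_iu_{i\alpha}/\sigma_\alpha)_\alpha$. The image of $(U_\alpha)$ therefore has a bounded density, and
$$q\le C\prod_{i\in I}\frac{\omega_i}{\vartheta_i}=C\exp\Big(-\int_1^\infty\mu(t)\frac{dt}t\Big). \tag{6}$$

*Step 2: comparison of $\mu$ with $m$.* Let $K$ be large, and exclude the $t$ lying in any of the intervals
$$[1,KL],\qquad[N_\alpha,KN_\alpha],\qquad[\tau_\ell,K\tau_\ell],\qquad[\sigma_\alpha,K\kappa_\alpha\sigma_\alpha].$$
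Their total measure for $dt/t$ is at most $C+\log(L\prod\kappa_\alpha)$.

For any other $t\geq1$, put $B=B(t^2)$ and $B'=B(t)$. Let $p^0$ be the restriction of $N$ to $B'$, and let $z^0=\sum_{\alpha\in B}z^0_\alpha$. Then, with $C$ independent of $K$:

- $\|\xi^0-p^0-z^0\|\le Ct/K$;
- $|\ell\xi^0|\le t/K$ if $\tau_\ell\le t$;
- $\ell\xi^0\ge t-2t/K$ if $\tau_\ell>t$.

So $(p^0,z^0)$ is within $Ct/K$ of a point $(p,z)$ of the subspace
$$\{(p,z)\in\mathbb R^{B'}\times V_B:p+z\in T(t)\}.$$
The constant is uniform because there are finitely many such subspaces.

For large $K$, the vector $p$ is positive on $B'$, and $\ell(p+z)>0$ whenever $\tau_\ell>t$. Hence $F$ contains a neighbourhood of $p+z$ in $p+z+(V_B\cap T(t))$, and $m(t)\le\mu(t)$. Together with (6), this proves (5). ∎

**Lemma 5.** *Let $|N|\le n$, $v_\alpha\ne0$, $N_\alpha>\sqrt n$ and $L\ge1$. Put $P_L=P\{\operatorname{dist}(H(N),F)\le L\}$.*

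(a) *$P_L\le CL^2(n/N_\alpha^2)^{1-\gamma}$.*

(b) *Suppose that $\gamma=\frac12$, no chain is interlaced, and the moments of order $s\in(2,3]$ are finite. Then, for some constant $\varepsilon>0$,*
$$P_L\le CL^s\frac{\sqrt n}{N_\alpha}\Big[\Big(\frac{\sqrt n}{N_\alpha}\Big)^\varepsilon+\Big(\frac{N_\alpha}n\Big)^\varepsilon\Big].$$

*Proof.* For $\sqrt n<t<n$ put $B_j=B(t^{2^{1-j}})$, so that $B_0=\emptyset$. Let $m_j=m(B_{j-1},B_j)$ and
$$\chi(t)=\sum_{j\ge1}2^{-j}\min\{s,m_j\}.$$
Split $(1,n)$ at the points $n^{2^{-j}}$ and change variables. The integral in Lemma 4 becomes $2\int_{\sqrt n}^n\chi(t)\,dt/t$.

If $t<N_\alpha$, then $\alpha\in B_1$, and (4) gives
$$\sum_{j\le k}2^{-j}m_j+2^{-k}\ge1-\gamma\qquad(k\ge0). \tag{7}$$
Take for $k+1$ the first index with $m_{k+1}\ge2$, or let $k\to\infty$ if there is none. We get $\chi(t)\ge1-\gamma$. With $s=2$ this proves (a).

For (b), let $J=\operatorname{card}A+2$. If $\chi\ge2^{-J}$ throughout $(N_\alpha,n)$, we gain the factor $(N_\alpha/n)^\varepsilon$.

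Otherwise some $t'\in(N_\alpha,n)$ gives sets $B'_j$ with $m(B'_{j-1},B'_j)=0$ for $j\le J$. For some $1\le k<J$ we have $B'_k=B'_{k+1}$. For every $t\in(\sqrt n,N_\alpha)$ we have $B'_j\subset B_j\subset B'_{j+1}$. Thus $B_k=B'_k$, and the chain $B_1,\dots,B_k$ is closed.

Repeating $B_k$ in (7) shows that $\sum_{j\le k}2^{-j}m_j\ge\frac12$. Equality would make the chain interlaced, so the sum is at least $\frac12+2^{-J}$. If all these $m_j$ are at most $2$, this also bounds $\chi(t)$ from below. If not, apply (7) just before the first $m_j\ge3$ to get $\chi(t)\ge\frac12+(s-2)2^{-J}$. In both cases we gain the factor $(\sqrt n/N_\alpha)^\varepsilon$. ∎

We turn to the lower bounds.

**Lemma 6.** *Let $m=m(B,B')$ be finite and attained at $p$. Let $t$ and $N$ be as in Lemma 3(a), $Z=H(N)-N$, and $\eta\in V_B$ with $\|\eta\|\le t$.*

(a) *If $C\le\tau\le t$, then with probability at least $c(\tau/t)^m$ we have $tp+\eta+Z\in F+\eta'$ for some $\eta'\in V_B$ with $\|\eta'\|\le\tau$.*

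(b) *If $m=0$, then with probability at least $c$ we have $tp+\eta+Z+z\in F$ for all $z\in V_B$ with $\|z\|\le ct$.*

*Proof.* Integrate Lemma 3(a) over a set $E\subset V_B$ contained in the ball of radius $Kt$ about the origin. We find that $Z$ is within $L$ of $E$ with probability at least $c\,\operatorname{vol}(E)\,t^{-\dim V_B}$.

Let $\Pi$ be a bounded convex part, of codimension $m$, of $\{z\in V_B:p+z\in F\}$. For (a), let $E$ be the $\tau/2$-neighbourhood of $t\Pi-\eta$. For (b), $\Pi$ contains a ball with some centre $z_0$ and radius $3\varepsilon$. Let $E$ be the ball of radius $\varepsilon t$ about $tz_0-\eta$. ∎

**Lemma 7.** *Take a chain with finite $m_j$, attained at vectors $p_j$ with $|p_1|=1$. If the chain is closed, let $p_{k+1}$ attain $m(B_k,B_k)$. Put*
$$t_j=n^{2^{1-j}},\qquad\pi=n^{-\sum_{j\le k}2^{-j}m_j},\qquad N(\theta)=\lfloor\theta p_1\rfloor+\sum_{j=2}^k\lfloor t_jp_j\rfloor .$$

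(a) *For $n\le\theta\le2n$, the point $H(N(\theta))$ is within $Ct_{k+1}$ of $F$ with probability at least $c\pi$.*

(b) *If the chain is closed and $n\le\theta\le2n$, then $H(N(\theta)+\lfloor t_{k+1}p_{k+1}\rfloor)$ is within $C$ of $F$ with probability at least $c\pi$.*

(c) *Let the chain be interlaced. Let $p'_j$ attain $m(B'_{j-1},B'_j)$, and put $p'_{k+1}=p_{k+1}$, $\theta_j=\theta^{2^{1-j}}$ and*
$$N'(\theta)=\sum_{j=1}^{k+1}\big(\lfloor\theta_jp_j\rfloor+\lfloor t_jp'_j\rfloor\big).$$
*For $n^{2/3}\le\theta\le n$, the point $H(N'(\theta))$ is within $C$ of $F$ with probability at least $c\sqrt n/\theta$.*

*Proof.* (a), (b) Let $Z_j$ be the centred sum of estimates belonging to the term with $p_j$, and let $\eta_1=0$. For $j=2,\dots,k$ in turn, Lemma 6(a) gives
$$t_jp_j+\eta_{j-1}+Z_{j-1}\in F+\eta_j,\qquad\eta_j\in V_{B_{j-1}},\quad\|\eta_j\|\le t_{j+1},$$
with conditional probability at least $c(t_{j+1}/t_j)^{m_j}$.

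Since $p_1\in F$ and $F$ is a convex cone, these relations add up to
$$H(N(\theta))\in F+\eta_k+Z_k+O(1).$$
Chebyshev's inequality for $Z_k$ proves (a). For (b), apply Lemma 6(b) to $Z_k$ with $t=t_{k+1}$. The room left there absorbs $Z_{k+1}$ with probability tending to one.

(c) Define $Z'_j$ likewise. Now $t_1\ge\theta_1\ge t_2\ge\theta_2\ge\dots$, and we treat $Z'_1,Z_1,\dots,Z'_k,Z_k$ in this order. The inclusions between the two sequences of sets allow each remainder $\eta$ to be passed to the next stage.

For $Z'_j$ use $(p,t,\tau)=(p'_{j+1},t_{j+1},\theta_{j+1})$, which costs a constant factor. For $Z_j$ with $j<k$ use $(p_{j+1},\theta_{j+1},t_{j+2})$, which costs $c(\sqrt n/\theta)^{2^{-j}m_{j+1}}$. These exponents sum to $1$.

For $Z_k$ use Lemma 6(b) with $t=\theta_{k+1}$. The room left absorbs $Z'_{k+1}+Z_{k+1}$, whose size is $t_{k+2}=o(\theta_{k+1})$. ∎

**Lemma 8.** *Let $p\in F$ be a probability vector with $v_\alpha\neq0$ for some $\alpha$ in its support. Let $L\ge1$ and $r=\lceil KL^2\rceil$, with $K$ large. Suppose that the current sum $\xi$ of the estimates is within $L$ of $F$, and that the next $r$ parameter values are drawn independently from $p$. Then the sum of the $\lambda_i$ over these steps is at least a random variable with conditional mean at least $L$ and conditional variance at most $Cr$.*

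*Proof.* Let $\bar w$ be the midpoint of the edge. Then $\varrho(\eta)\le\bar w\eta-\frac12|v\eta|$ for all $\eta$, with equality on $F$. In particular, $(\hat w(\eta)-\bar w)p\ge0$ for all $\eta$. If $S$ is the sum of the $r$ new estimates, then
$$\sum\lambda_i=\sum\hat w(H_{i-1})h_i-\varrho(\xi+S)+\varrho(\xi)\ge\sum(\hat w(H_{i-1})-\bar w)(h_i-p)+\tfrac12|vS|-CL .$$
The sum on the right is a martingale. The variable $vS$ is a sum of $r$ independent, identically distributed, centred, nondegenerate terms, so $\mathsf E|vS|\ge c\sqrt r$. ∎

Lemma 8 will be used in the following way. Let $N^0\le N^1\le\dots\le N^M$ be count vectors whose increments are at least $r$ on the support of $p$. Nature passes from $N^l$ to $N^{l+1}$ by making $r$ draws from $p$ and then supplying the missing values in a fixed order. For this random sequence,
$$\mathsf E\Lambda_{|N^M|}\ge L\sum_{l<M}P\{\operatorname{dist}(H(N^l),F)\le L\}. \tag{8}$$
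Some fixed sequence does at least as well. Since $\Lambda_n$ is nondecreasing, the sequence may be prolonged arbitrarily.

## MAIN THEOREMS

The assumptions stated in the Prerequisites remain in force, and $\gamma$ is the number (4).

**Theorem 1.** (a) *If $\gamma>\frac12$, then $\mathcal R_n\asymp n^\gamma$.*

(b) *If $\gamma=\frac12$, then $c\sqrt n\le\mathcal R_n\le C\sqrt n\log n$ for large $n$.*

(c) *If $\gamma=\frac12$ and the estimates have a finite moment of some order greater than two, then $\mathcal R_n\asymp\sqrt n\log n$ when an interlaced chain exists, and $\mathcal R_n\asymp\sqrt n$ otherwise.*

**Note.** Under condition (v) of [6], only multiples of $(1,\dots,1)$ can be orthogonal to $V_\alpha$. No such vector is the normal of a wall containing a nonzero $p\ge0$. Hence (3) gives $\gamma=\frac12$.

*Proof. Upper bounds.* By (1), it suffices to bound $\mathsf E\Lambda_n$. Use Lemma 1 and fix a wall. In step $i$, let $\alpha=a_i$ and let $N$ count the earlier values. For a given $\alpha$, each value of $N_\alpha$ occurs at most once. There are two cases.

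*First case: $V_\alpha\not\perp v$.* Meeting the wall requires $|vH_{i-1}|\le|vh_i|$. By the Kolmogorov–Rogozin inequality [3], used as in [6], this has conditional probability at most $C(1+|vh_i|)(1+N_\alpha)^{-1/2}$ given $h_i$. These steps contribute $O(\sqrt n)$ in all.

*Second case: $V_\alpha\perp v$.* Then $vh_i=v_\alpha$ almost surely, and only $v_\alpha\ne0$ matters. The steps with $N_\alpha\le\sqrt n$ contribute $O(\sqrt n)$. For the others, apply Lemma 5(a) conditionally on $h_i$, with $L=1+\|h_i\|$. Their contribution is at most
$$C\sum_{\sqrt n<j\le n}(n/j^2)^{1-\gamma}.$$
This is $O(n^\gamma)$ if $\gamma>\frac12$, and $O(\sqrt n\log n)$ if $\gamma=\frac12$. Under the hypotheses of Lemma 5(b), that lemma gives $O(\sqrt n)$ instead.

*Lower bounds.* Let $p$ be a positive probability vector on a wall, and draw all the $a_i$ independently from $p$. Then
$$\mathsf ER_n\ge n\varrho(p)-\mathsf E\varrho\Big(\sum e_{a_i}\Big)\ge\tfrac12\mathsf E\Big|\sum v_{a_i}\Big|\ge c\sqrt n .$$

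Let $\gamma>\frac12$, and take the chain of Lemma 2. If $\gamma$ is its value, then $k\ge2$, and we use Lemma 7(a) with $L=Ct_{k+1}\le Cn^{1/4}$. Otherwise we use Lemma 7(b) with $L=C$. In both cases the probability of being within $L$ of $F$ is at least $cLn^{\gamma-1}$.

Let $\theta$ run through $[n,2n]$ in steps of length $Cr$. There are at least $cn/L^2$ such steps, so (8) gives $\mathsf E\Lambda_{\lceil Cn\rceil}\ge cn^\gamma$.

For an interlaced chain, use Lemma 7(c), and let $\theta$ run through $[n^{2/3},n]$ in steps of constant length. Then (8) gives $c\sqrt n\log n$. In both cases (1) completes the proof. ∎

**Theorem 2.** (a) *$R_n/n\to0$ uniformly a.s. if and only if $\gamma<1$.*

(b) *If $\gamma>\frac12$ and $\sum b_nn^{\gamma-1}<\infty$, then $b_nR_n\to0$ uniformly a.s.*

(c) *In a regular problem, $\gamma=1$ or $\gamma=1-2^{-k}$ for some $k\ge1$. If moreover $\frac12<\gamma<1$ and $\sum b_nn^{\gamma-1}=\infty$, then $P\{\limsup b_nR_n(a)>0\}>0$ for some sequence $a$.*

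*Proof.* (a), (b) Since $\Lambda_n$ is nonnegative and nondecreasing,
$$P\Big\{\sup_{n\ge2^I}b_n\Lambda_n\ge\varepsilon\Big\}\le\varepsilon^{-1}\sum_{i\ge I}b_{2^i}\,\mathsf E\Lambda_{2^{i+1}} .$$
By Theorem 1 and (1), the right side tends to zero uniformly in $a$ under the hypothesis of (b). It also does so for $b_n=1/n$ when $\gamma<1$. In both cases $\sum b_n^2<\infty$, so (2) applies. If $\gamma=1$, the bounded variables $R_n/n$ have largest expectation at least $c$, which excludes uniform convergence.

(c) In a regular problem, the relative interior of each wall contains a positive vector $q$. Hence $m(B,A)=0$ whenever $V_B\perp v$.

Consider a chain with finite $m_j$, and let $j\ge2$ be the first index with $m_j\ge1$. If $V_{B_{j-1}}\not\perp v$, then by (3) its value is at most that of $B_1,\dots,B_{j-1}$. Otherwise its value is at most $1-2^{-j}$, the value of $B_1,\dots,B_{j-1},A$. So only chains with all $m_j=0$ matter, which proves the first assertion.

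Now let such a chain have value $\gamma=1-2^{-k}$ with $k\ge2$, and suppose that the series diverges. Replacing $b_n$ by $\min(b_n,n^{-\gamma})$ preserves the divergence, by condensation. By (2), it then suffices to prove the assertion for $\Lambda_n$, and by Fubini's theorem we may use a random sequence $a$. We take the estimates of each parameter value from a fixed independent list, so that all the $H(N)$ are defined jointly.

*One scale.* Put $T=n^{1-\gamma}$, and let $L_0\le L\le T$, with $L_0$ a large constant. Take $N(\theta)$ from Lemma 7 for the shorter chain $B_1,\dots,B_{k-1}$.

By (3), $V_{B_{k-1}}\perp v$, and so $vp_j=0$ for $j<k$. Thus $vH(N(\theta))=O(1)$ almost surely. By Lemma 7(a), $H(N(\theta))$ is within $CT^2$ of $F$ with probability at least $c$.

Fix $\alpha\in B_1$ with $v_\alpha\ne0$. Let $Y$ be independent and uniform on the integers in $[-K'T,K'T]$, and put
$$N^*=\lfloor KT^2q\rfloor+Ye_\alpha,\qquad\zeta=vH(\lfloor KT^2q\rfloor),\qquad E_\theta=\{\operatorname{dist}(H(N(\theta)+N^*),F)\le L\}.$$
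We have $vH(N(\theta)+N^*)=\zeta+Yv_\alpha+O(1)$. So all the $E_\theta$ lie in the event
$$E=\{|\zeta+Yv_\alpha|\le CL\},$$
whose conditional probability given the lists is at most $CL/T$.

We claim that $P(E_\theta)\ge cL/T$. In law, $H(N(\theta)+N^*)$ is the sum of independent copies $H'$ of $H(N(\theta))$ and $H''$ of $H(N^*)$. Since $\zeta$ is of order $T$, for $K'$ large in terms of $K$ we have $|vH''|\le\|v\|L/2$ with probability at least $cL/T$. Also, $\|H''-KT^2q\|\le T^2$ except with probability $O(T^{-2})$.

So, with probability at least $cL/T$,
$$H'+H''\in F+KT^2q+\eta,\qquad\|\eta\|\le CT^2,\quad|v\eta|\le\|v\|L,$$
where $C$ does not depend on $K$. For large $K$, the sum of $KT^2q$ and the projection of $\eta$ on $v^\perp$ lies in $F$. This proves the claim.

Let $\theta$ run through $[n,2n]$ in $M\asymp n/L^2$ steps, as in (8). Let $\Phi$ be the fraction of these steps at whose beginning $E_\theta$ occurs. Then $0\le\Phi\le1$, $\Phi$ vanishes outside $E$, and $\mathsf E\Phi\ge cL/T$. Hence, for a small constant $c_0$, the event $S=\{\Phi\ge c_0\}\subset E$ has probability at least $cL/T$. By Lemma 8,
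$$\Lambda_{3n}\ge\Phi ML+\Delta,\qquad\mathsf E\Delta^2\le Cn, \tag{9}$$
where $\Delta$ is a sum of martingale differences.

*All scales.* Take $n=4^i$ and $L_i=nb_{3n}\le T_i$, with independent variables $Y_i$. Keep only the large $i$ for which $L_i\ge L_0$. Since $\sum1/T_i<\infty$, we still have $\sum L_i/T_i=\infty$. The count vectors increase from one scale to the next, so one random sequence passes through all of them.

Conditioning on the lists gives $P(S_i\cap S_j)\le CP(S_i)P(S_j)$ for $i\ne j$. The Kochen–Stone lemma [7] states that this, together with $\sum P(S_i)=\infty$, gives positive probability to the occurrence of infinitely many $S_i$.

By Chebyshev's inequality and the Borel–Cantelli lemma, $\Delta_i=o(n^{3/4})$ almost surely, whereas $M_iL_i\asymp n/L_i\ge n^{3/4}$. So (9) gives $b_{3n}\Lambda_{3n}\ge c$ on $S_i$ for all large $i$. ∎

**Theorem 3.** *Every dyadic rational in $[\frac12,1]$ is the exponent of some problem, and every number $1-2^{-k}$ is the exponent of a regular problem. There are also problems with $\mathcal R_n\asymp\sqrt n\log n$. In all cases $X$ can be one point, the estimates can take finitely many values, and no decision need be dominated by another.*

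*Proof.* The example in [6] has $\gamma=1$. The other cases share one construction.

*The construction.* Let $A$ consist of symbols $+,-,o,o'$ and $u_j,y_j,z_j$ ($1\le j\le k$). We use $u_j,y_j,z_j$ also for the corresponding coordinates, and put $x=\xi_+-\xi_-$. With independent random signs $\varepsilon,\varepsilon',\varepsilon''$, the estimate of $\alpha$ is

- $e_\alpha+\varepsilon e_{y_1}$ for $\alpha=\pm$;
- $(1+\varepsilon/2)e_{u_j}+\varepsilon'e_{y_j}+\varepsilon''e_{z_j}$ for $\alpha=u_j$;
- $(1+\varepsilon/2)e_\alpha$ otherwise.

Let $f$ be built from linear forms not involving $\xi_\pm$ by addition, subtraction, maxima and minima. Then $f=\phi_2-\phi_1$, where each $\phi_i$ is a minimum of finitely many integer combinations of those forms.

Let $W$ consist of the forms in $\phi_2$ and the forms $x+\ell$ with $\ell$ in $\phi_1$. Then $\varrho=\phi_1+\min(x,f)$. The union of the walls with $v_+\ne0$ is $\{x=f\}$, and all other walls have $v_+=v_-=0$.

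For $\alpha\ne\pm$ we have $e_\alpha\in V_\alpha$. So the second case in the proof of Theorem 1 contributes only for $\alpha=\pm$ and walls within $\{x=f\}$. Since $x$ is estimated without error,
$$\mathsf E\Lambda_n\le C\sqrt n+C\sum_{i\le n:\ a_i=\pm}Q(f(H_{i-1})), \tag{10}$$
where $Q$ denotes the largest probability of an interval of length one.

*Arbitrary exponents.* Let $\gamma_0=\sum_{j\in J}2^{-j}$, where $1\in J\subset\{1,\dots,k\}$. Define
$$\sigma_2=(-z_1)^+,\qquad\sigma_{j+1}=\min(-z_j,\sigma_j-u_j)^+,\qquad\theta_j=\min(\sigma_j,u_j)^+\qquad(j\ge2).$$
Put $f_1=y_1$. For $j\ge2$, put $f_j=f_{j-1}$ if $j\notin J$, and
$$f_j=(f_{j-1}-\theta_j)^+-(-f_{j-1}-\theta_j)^++y_j\qquad\text{if }j\in J .$$
Let $f=f_k$.

To exclude domination, put $\zeta=\xi_o-\xi_{o'}$, and choose positive numbers $\kappa_\alpha,\kappa'_\alpha$ that are linearly independent over the rationals. Read each variable $\xi_\alpha$ in these formulae as the larger of $\xi_\alpha+\kappa_\alpha\zeta$ and $\xi_\alpha-\kappa'_\alpha\zeta$. The one exception is the $u_j$ written in $\theta_j$, which is read as the smaller.

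The difference of two distinct elements of $W$ now has a nonzero coefficient of $x$ or of $\zeta$, so it has coordinates of both signs. The modification raises each variable, and lowers the excepted one, by an amount that depends only on $\zeta$.

Consider $H(N)$ with $|N|\le n$. Write $N_j$ for the count of $u_j$, and put $N_0=1+N_++N_-$ and $t_j=n^{2^{1-j}}$. Let $Z_j$ be the sum of the $N_j$ signs in the coordinate $z_j$.

We have $-z_j\le|Z_j|$, and $\sigma_{j+1}>0$ forces $N_j\le2\sigma_j$. So $\sigma_{j+1}$ vanishes if $N_j=0$, and otherwise
$$\sigma_{j+1}\le\sqrt{2\sigma_j}\,|Z_j|/\sqrt{N_j}.$$
Also $\sigma_2\le|Z_1|$. By induction, every moment of $\sigma_j/t_j$ is bounded.

Condition on all coordinates other than the $y_j$, and let $q_j$ be the conditional value of $Q(f_j)$. Then $q_1\le CN_0^{-1/2}$. For $j\in J$, $j\ge2$, the thresholding creates an atom at zero of mass at most $Cq_{j-1}(1+\theta_j)$. Off zero, it gives each unit interval mass at most $2q_{j-1}$. Adding the independent variable $y_j$ yields
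$$q_j\le Cq_{j-1}\Big(1+\frac{\theta_j}{\sqrt{1+N_j}}\Big). \tag{11}$$
Since $\theta_j\le\min(\sigma_j,\frac32N_j)$, the last factor is at most $C(1+\sqrt{\sigma_j})$. Hölder's inequality gives $Q(f)\le CN_0^{-1/2}n^{\gamma_0-1/2}$. By (10) and Theorem 1, $\gamma\le\gamma_0$.

Conversely, take $N_+=N_-=n$ and $N_j=\lceil t_j\rceil$, with all other counts zero. With probability at least $c$, we have $-z_j\ge3N_{j+1}$ for all $j<k$. Then $\sigma_j\ge3N_j$ and $\theta_j\ge t_j/2$ for $2\le j\le k$.

Let $1=j_0<\dots<j_l$ be the elements of $J$. We obtain $|f|\le1$ if in addition $|y_{j_{i-1}}|\le t_{j_i}/2$ for $1\le i\le l$ and $|y_{j_l}|\le1$. Each $y_j$ is a sum of signs whose number is of order $t_j$. So these independent events have joint probability at least
$$\frac c{t_{j_l+1}}\prod_{i=1}^l\frac{t_{j_i}}{t_{j_{i-1}+1}}=cn^{\gamma_0-1}.$$
As $x=0$, the point $H(N)$ is then within distance $1$ of a wall with $v_+\neq0$. Lemma 5(a) gives $\gamma\ge\gamma_0$.

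*Regular problems.* Take $J=\{1,\dots,k\}$ and $\theta_j=u_j^+$. Instead of the previous modification, read each variable $\xi_\alpha$ as $\xi_\alpha-\xi_o$. All elements of $W$ are then orthogonal to $(1,\dots,1)$, so the problem is regular and no decision is dominated.

The lower bound is unchanged. For the upper bound, (11) gives $q_j\le Cq_{j-1}\sqrt{1+N_j}$, while the variable $y_j$ alone gives $q_j\le C/\sqrt{1+N_j}$. Hence $q_j\le C\sqrt{q_{j-1}}$, so $Q(f)\le CN_0^{-2^{-k}}$ and $\gamma=1-2^{-k}$.

*The logarithm.* Take $k=2$ and add two parameter values $y,y'$, each with the estimate $(1+\varepsilon/2)e_\alpha$. Let the estimates of $\pm$ be $e_\pm+\varepsilon e_y+\varepsilon'e_{y'}$. With the modification by $\zeta$, put
$$f=(|y|-\sigma_3)^++(|y'|-\sigma_3)^+ .$$
Separating the event that both terms vanish, we find
$$Q(f)\le CN_0^{-1/2}+C\,\mathsf E(1+\sigma_3)^2/N_0\le CN_0^{-1/2}+C\sqrt n/N_0 .$$
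So (10) gives $\mathcal R_n\le C\sqrt n\log n$.

For $N_1=n$, $N_2=\lceil\sqrt n\rceil$ and $N_+=N_-=t\in[\sqrt n,n]$, we have $\sigma_3\ge n^{1/4}$ with probability at least $c$. Therefore $P\{f=0\}\ge c\sqrt n/t$. The vector $p=(e_++e_-)/2$ lies on every wall. Sum (8), with $L=1$, over the finitely many walls with $v_+\ne0$. With (1), this gives $\mathcal R_n\ge c\sqrt n\log n$. ∎

An intermediate order already appears with four parameter values.

**Example.** Let $A=\{1,2,3,4\}$, let $X$ be one point, and let
$$W=\{e_1-e_2,\ e_2-e_1,\ e_3,\ e_4\}.$$
For $\alpha=1,2$ let the estimate be $e_\alpha\pm(e_3-e_4)$, with equal probabilities. For $\alpha=3,4$ let it have a nonsingular covariance matrix.

For five of the six walls, no $V_\alpha$ is orthogonal to $v$, so their chains have value at most $\frac12$. The remaining wall is $\{\xi_1=\xi_2,\ \xi_3\ge0,\ \xi_4\ge0\}$. There, for $B=\{1,2\}$,
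$$m(\emptyset,B)=0,\qquad m(B,B)=1,\qquad m(B,A)=0,$$
and (3) applies to every set containing $3$ or $4$. Hence $\gamma=\frac34$ and $\mathcal R_n\asymp n^{3/4}$.

We have not treated infinite sample spaces, nor the second process of [6], which also uses the current estimate. For $\frac12<\gamma<1$, the necessity of the series condition in Theorem 2 has been proved only for regular problems.
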